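# A SAFEGUARDED VARIABLE METRIC ALGORITHM FOR TAME PROGRAMS WITH EQUILIBRIUM CONSTRAINTS, WITH COST POLYLOGARITHMIC IN THE SMOOTHING PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothing turns a mathematical program with equilibrium constraints (MPEC) into a nonlinear program whose curvature may blow up as the smoothing parameter $\mu$ tends to zero. We show that a safeguarded BFGS method pays only a polylogarithmic price for this. Assume analytic or $C^2$ semialgebraic data, a feasible starting point with a bounded level set, and a constraint qualification weaker than MPEC-LICQ. Then a deterministic version of the method finds an $\varepsilon$-KKT point of the smoothed program in $O(\varepsilon^{-1}\log^3\frac1{\mu\varepsilon})$ iterations. After a random linear perturbation of the objective of fixed size, $O(\log^3\frac1{\mu\varepsilon})$ iterations suffice for the perturbed program, with any prescribed probability below one. No convexity, nondegeneracy, second-order or growth condition is assumed. Both bounds follow from a theorem on arbitrary definable families of functions with bounded gradients and level sets, in which the Lipschitz constant of the gradient enters only through its logarithm. The constants depend on the problem and are not explicit.

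Mathematics Subject Classification: 90C33, 90C53, 90C60, 03C64.

Keywords and phrases: equilibrium constraints, smoothing, BFGS update, global convergence, evaluation complexity, o-minimal structure.

## 1. Introduction

This paper concerns the mathematical program with equilibrium constraints

$$\min f(x,y)\quad\text{s.t.}\quad 0\le F(x,y)\perp y\ge 0,\tag{1.1}$$

where $f:R^{n+m}\to R$ and $F:R^{n+m}\to R^m$. It models a designer who chooses $x$ and a system that responds with an equilibrium $y$, as in traffic planning or market regulation; see [14].

The usual constraint qualifications fail for (1.1). A standard remedy is to impose $y_i>0$ and $y_iF_i=\mu$, and to let $\mu\to0$ [6, 7]. Zhu, Fang and Zhang [23] combine this smoothing with a variable metric iteration and halve $\mu$ at every step. They assume that the metric matrices stay bounded and uniformly positive definite, and they relate their limit points to (1.1) under nondegeneracy. Near a degenerate point, however, the smoothed constraints can have curvature of order $\mu^{-1/2}$. This raises a basic question: can a variable metric method reach an exponentially small $\mu$ at polynomial cost?

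The standard global bounds do not give this. If the gradient is $L$-Lipschitz, an $\varepsilon$-stationary point costs $O(L\varepsilon^{-2})$ evaluations, which is optimal for general smooth functions in high dimension [1]. The dependence on $L$ remains polynomial in the plane [11], and bounds for Lipschitz functions are polynomial in the inverse sampling radius [22]. For definable functions, Josz [12] improves the dependence on $\varepsilon$ for the gradient method, but its step size still depends on the curvature.

Logarithmic bounds are known in more special situations. Vladu [19] obtains one for a quasi-Newton method on convex barrier problems. The closest result is that of Davis and Jiang [2], whose first-order method converges nearly linearly near a minimizer of a generic linear perturbation of a fixed Lipschitz semialgebraic function. BFGS itself is observed to cope well with kinks [13], and convergence proofs exist for special convex functions [10, 20].

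In this paper we answer the question positively for tame problems. The main result, Theorem 4.1, does not involve complementarity. Consider a semialgebraic or globally subanalytic family of functions whose gradients are uniformly bounded on a ball containing the level sets. For a member with $L$-Lipschitz gradient, we prove the following.

- After a random linear perturbation of size $\sigma$, our method finds an $\varepsilon$-stationary point of the perturbed function in $C\sigma^{-1}\beta^{-2}\log^3(2L/\varepsilon)$ iterations, with probability at least $1-\beta$.
- A deterministic version finds an $\varepsilon$-stationary point of the unperturbed function in $C\varepsilon^{-1}\log^3(2L/\varepsilon)$ iterations.

The bounds are global, and one constant $C$ serves the whole family, which the method does not need to know. To our knowledge, no such bound was previously available for a first-order method on this class. Theorem 4.2 gives the application to (1.1).

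The proof has two parts. First, if the BFGS iterations gain at most $\delta$, then at every radius $\rho\in[\delta,1]$ a bounded affine combination of nearby gradients has size $O(\delta/\rho)$. This adapts Powell's trace and determinant argument [15]; related linear dependence conditions appear in [9, 18]. Second, for most perturbations, the function values at such points fill only boundedly many intervals of length $O(\delta)$. This is the main new step. It is in the spirit of Yomdin's quantitative Sard theorem [21] and of the genericity results in [5]. The device of trying a geometric grid of scales and keeping the best point is taken from [2].

The constant $C$ depends on the dimension and on the family, and may be very large. We work in exact arithmetic. The method uses restarts, proximal terms and damping, and we make no claim about unmodified BFGS or about a superlinear rate.

## 2. Preliminaries, Reformulation and Algorithm

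Write $z=(x,y)\in R^N$, where $N=n+m$. Norms are Euclidean or spectral, and $\mathbb B$ is the closed unit ball. The Jacobian of a map $\phi$ is $D\phi$, and its transpose is $\nabla\phi$.

We fix an o-minimal structure on the real field and call its sets and functions *definable*. A family is definable if it is described by one definable set with finitely many real parameters. The structure is *polynomially bounded* if every definable function $R\to R$ grows at most polynomially. The semialgebraic sets form such a structure. So do the globally subanalytic sets, for which the restriction to a ball of any real analytic function on $R^N$ is definable. We use the following standard facts [3, 4].

**(D1)** First-order formulas in definable sets describe definable sets. In a definable family of subsets of $R$, every member is a union of boundedly many points and intervals. In a definable family of functions of one variable, every domain splits into boundedly many points and intervals, with the function $C^1$ and monotone on each interval.

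**(D2)** From a definable family of nonempty sets one can choose an element of each set as a definable function of the parameters.

**(D3)** Let $\phi$ be a definable map on $\Omega\subset R^d$. Outside a definable null set, every point of $\Omega$ has a neighborhood in $R^d$ on which $\phi$ is defined and $C^2$.

An index $i$ is *degenerate* at a feasible point if $y_i=F_i=0$ there. A feasible point is *C-stationary* if there are $\nu,\tau\in R^m$ with

$$\nabla f=\sum_i(\nu_i\nabla y_i+\tau_i\nabla F_i),\tag{2.1}$$

$$\nu_iy_i=\tau_iF_i=0,\qquad \nu_i\tau_i\ge0,\qquad i=1,\dots,m.\tag{2.2}$$

It is *M-stationary* if, in addition, no degenerate index has both multipliers negative. It is *strongly stationary* if both are nonnegative at every degenerate index, which excludes feasible first-order descent directions [16]. *MPEC-LICQ* means that the gradients of the vanishing functions among the $y_i$ and $F_i$ are linearly independent.

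Our assumptions on (1.1) are as follows.

**H 2.1.** The functions $f$ and $F$ are $C^2$, and their restrictions to balls are definable in a polynomially bounded structure.

**H 2.2.** A feasible point $z^0$ is given, and the set $X^0$ of feasible points with $f\le f(z^0)$ is bounded.

**H 2.3.** At each point of $X^0$, the only $(\nu,\tau)$ that satisfies (2.2) and makes the right side of (2.1) vanish is zero.

Condition H 2.3 follows from MPEC-LICQ. It also holds when $\nabla_yF$ is a P-matrix, because then $\nu=-\nabla_yF\,\tau$ and $\nu_i\tau_i\ge0$ for all $i$ force $\tau=0$.

As in [7, 23], we use the smoothed Fischer–Burmeister function. Put

$$s_i=\sqrt{y_i^2+F_i^2+2\mu},\qquad \Psi_i(z,\mu)=y_i+F_i-s_i,$$

and consider

$$(NLP_\mu)\qquad \min f(z)\quad\text{s.t.}\quad\Psi(z,\mu)=0.$$

For $\mu=0$ this is (1.1). For $\mu>0$,

$$\nabla\Psi_i=a_i\nabla y_i+b_i\nabla F_i,\qquad a_i=1-y_i/s_i,\quad b_i=1-F_i/s_i,$$

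where $0<a_i,b_i<2$ and $a_i+b_i\ge2-\sqrt2$. Suppose that $z$ tends to a feasible point, $\mu\to0$, and $(a,b)\to(\bar a,\bar b)$. Then $\bar a_iy_i=\bar b_iF_i=0$ at the limit. Hence, for every $\bar u\in R^m$, the numbers

$$\nu_i=-\bar u_i\bar a_i,\qquad\tau_i=-\bar u_i\bar b_i\tag{2.3}$$

satisfy (2.2), and they all vanish only if $\bar u=0$.

For $c>0$, define a merit function and a multiplier estimate by

$$G_\mu(z)=f(z)+c\sqrt{\|\Psi(z,\mu)\|^2+\mu^2},\qquad u=\frac{c\,\Psi}{\sqrt{\|\Psi\|^2+\mu^2}}.$$

For $\mu>0$ we have $\nabla G_\mu=\nabla f+\nabla\Psi\,u$ and $\|u\|\le c$.

**Proposition 2.1.** *Suppose H 2.1–H 2.3 hold. There are $R\ge1$ and $c_0$ with the following property. For each $c\ge c_0$ there are $\Gamma\ge1$ and $\bar\mu\in(0,\frac12]$ such that, whenever $0<\mu\le\bar\mu$ and $\|p\|\le\bar\mu$:*

*(i) the set $\{z:\|z\|<3R,\ G_\mu(z)-p^Tz\le G_\mu(z^0)-p^Tz^0\}$ lies in $R\mathbb B$;*

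*(ii) $\|\Psi(z,\mu)\|\le\mu$ at each point of this set where $\|\nabla G_\mu(z)\|\le1$;*

*(iii) on $3R\mathbb B$ we have $\|\nabla G_\mu\|\le\Gamma$ and $\|\nabla^2G_\mu\|\le\Gamma/\mu$, and if $f,F\in C^3$ then $\nabla^2G_\mu$ is $\Gamma/\mu^2$-Lipschitz there.*

**Proof.** Choose $R$ so that the compact set $X^0$ lies in the interior of $R\mathbb B$. There are $\omega>0$ and an open set $\mathcal U$ with $X^0\subset\mathcal U\subset R\mathbb B$ such that

$$\|\nabla\Psi(z,\mu)u'\|\ge\omega\|u'\|$$

for all $z\in\mathcal U$, all $u'$ and all small $\mu$. Otherwise a passage to the limit would give multipliers (2.3) that contradict H 2.3.

At each point of the compact set $3R\mathbb B\setminus\mathcal U$, either $\Psi(z,0)\ne0$ or $f(z)>f(z^0)$. The open sets $\{G_0>f(z^0)\}$ increase with $c$, so for large $c$ one of them contains this compact set. Now $G_0(z^0)=f(z^0)$, and $G_\mu\to G_0$ uniformly. Thus the set in (i) lies in $\mathcal U$ when $\mu$ and $p$ are small.

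In the situation of (ii), we obtain $\|u\|\le(1+\max_{R\mathbb B}\|\nabla f\|)/\omega$. This is at most $c/2$ if $c_0$ is large, and then $\|\Psi\|\le\mu$.

Part (iii) follows from the chain rule, since the derivatives of order $j=1,2,3$ of $v\mapsto\sqrt{\|v\|^2+t^2}$ are $O(t^{1-j})$. ∎

We state the algorithm for a general function $\theta$ on $\mathcal O=\{z\in R^N:\|z\|<3\}$. Write $\theta_p(z)=\theta(z)-p^Tz$.

**H 2.4.** On $\mathcal O$, $\|\nabla\theta\|\le1$ and $\nabla\theta$ is $L$-Lipschitz, where $L\ge1$. A point $z^0\in\mathcal O$ and a number $0<\sigma\le N^{-1/2}$ are given, and $\{z\in\mathcal O:\theta_p(z)\le\theta_p(z^0)\}\subset\mathbb B$ for all $p\in[-\sigma,\sigma]^N$.

For a fixed $p$ with $\|p\|\le1$, the algorithm and Lemma 3.1 need the level set condition only for that $p$.

By Proposition 2.1, the function $\theta(z)=G_\mu(Rz)/(R\Gamma)$ satisfies H 2.4 with $L=R^2/\mu^2$, starting point $z^0/R$, and any $\sigma\le\bar\mu/(\Gamma\sqrt N)$. To *apply the algorithm to $G_\mu$* with perturbation $p$ and tolerance $\varepsilon$ means to apply it to this $\theta$ with $p/\Gamma$ and $\varepsilon/\Gamma$, and to multiply the output by $R$.

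**Algorithm A:**

**Step 1.** Take $z^0$, $p$ and $\varepsilon\in(0,1]$. Set

$$\ell=\lceil\log_2(32L^2/\varepsilon^3)\rceil,\qquad T=2N\ell+1,\qquad k=0.$$

**Step 2.** For each $r=4^i$ with $i=-\ell,\dots,\ell$, run Procedure V below from $z=z^k$. All its iterates $\zeta_j$ are candidates.

**Step 3 (optional).** Form the forward difference Hessian at $z^k$ from gradients, with increment $\varepsilon/(2\sqrt NL)$, and symmetrize it. Let $v$ be a unit eigenvector for its least eigenvalue. Add $z^k\pm(\varepsilon/L)v$ to the candidates.

**Step 4.** Let $z^{k+1}$ be a candidate with the least value of $\theta_p$, and put $\delta_k=\theta_p(z^k)-\theta_p(z^{k+1})$. If $\delta_k\le2^{-\ell}$, output $z^k$ and stop. Otherwise increase $k$ by one and return to Step 2.

**Procedure V:**

**Step V1.** Put $h(\zeta)=\theta_p(\zeta)+\frac r2\|\zeta-z\|^2$ on $\mathcal O$, and $h=+\infty$ elsewhere. Set $\zeta_0=z$, $B_0=rI$, $j=0$.

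**Step V2.** Let $g_j=\nabla h(\zeta_j)$. If $g_j=0$ or $j=T$, end the procedure. Otherwise put

$$d_j=-B_j^{-1}g_j,\qquad \gamma_j=g_j^TB_j^{-1}g_j.$$

**Step V3.** Consider the Wolfe conditions

$$h(\zeta_j+\alpha d_j)\le h(\zeta_j)-\tfrac14\alpha\gamma_j,\tag{2.4}$$

$$\nabla h(\zeta_j+\alpha d_j)^Td_j\ge-\tfrac12\gamma_j.\tag{2.5}$$

If $\alpha=1$ satisfies (2.4), accept it. Otherwise bisect $[0,1]$. A midpoint that violates (2.4) becomes the right endpoint, one that satisfies only (2.4) becomes the left endpoint, and one that satisfies both is accepted. If $T$ midpoints are rejected, end the procedure.

**Step V4.** With the accepted step $\alpha_j$, put $\zeta_{j+1}=\zeta_j+\alpha_jd_j$ and $\eta_j=\nabla h(\zeta_{j+1})-g_j$. If $\eta_j^Td_j>0$, set

$$B_{j+1}=B_j-\frac{g_jg_j^T}{\gamma_j}+\frac{\eta_j\eta_j^T}{\max\{\alpha_j\eta_j^Td_j,\ \gamma_j/8\}}.\tag{2.6}$$

Otherwise set $B_{j+1}=B_j$. Increase $j$ by one and return to Step V2.

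Formula (2.6) is the classical BFGS update whenever the first term of the maximum is the larger. This happens, for example, if (2.5) holds and $\alpha_j\ge\frac14$.

The matrix $B_j-g_jg_j^T/\gamma_j$ is positive semidefinite, and its kernel is spanned by $d_j$. Therefore (2.6) preserves positive definiteness, and

$$\frac{\det B_{j+1}}{\det B_j}=\frac{(\eta_j^Td_j)^2}{\gamma_j\max\{\alpha_j\eta_j^Td_j,\ \gamma_j/8\}}.\tag{2.7}$$

We call a pass through Steps 2–4 a *cycle*, and a pass through Steps V2–V4 an *iteration*. A cycle contains at most $(2\ell+1)T$ iterations. An iteration uses at most $T+1$ evaluations of the function and its gradient, and at most one rank-two update.

## 3. Global Convergence of Algorithm

This section identifies the points that the algorithm produces. Their cost is estimated in Section 4.

**Lemma 3.1.** *Under H 2.4, Algorithm A stops, and its output $z$ satisfies $\theta_p(z)\le\theta_p(z^0)$ and $\|\nabla\theta_p(z)\|\le\varepsilon$. If $\theta$ has an $L$-Lipschitz Hessian and Step 3 is used, then also $\nabla^2\theta(z)\succeq-\varepsilon I$.*

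**Proof.** The points $z^k$ stay in $\mathbb B$, and each cycle but the last lowers $\theta_p$ by more than $2^{-\ell}$. So the algorithm stops.

One of the weights satisfies $2L\le r<8L$. For this weight $\|d_0\|\le1$, and

$$h(z^k+d_0)\le h(z^k)-\gamma_0+\frac{L+r}{2r}\gamma_0\le h(z^k)-\frac{\gamma_0}4 .$$

Hence $\delta_k\ge\|\nabla\theta_p(z^k)\|^2/(32L)$, and the stopping test gives the gradient bound.

If the Hessian is $L$-Lipschitz, the matrix in Step 3 differs from $\nabla^2\theta(z^k)$ by at most $\varepsilon/4$. Suppose $\nabla^2\theta(z^k)$ has an eigenvalue below $-\varepsilon$. Then $v^T\nabla^2\theta(z^k)v<-\varepsilon/2$. Averaging the Taylor estimates at the two extra candidates gives

$$\delta_k\ge\frac{\varepsilon^3}{4L^2}-\frac{\varepsilon^3}{6L^2}>2^{-\ell},$$

so the algorithm does not stop at $z^k$. ∎

The next proof adapts familiar arguments [8, 17] to the merit function $G_\mu$.

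**Theorem 3.1.** *Suppose H 2.1–H 2.3 hold and $c\ge c_0$. Apply Algorithm A to $G_{\mu_k}$ with tolerance $\varepsilon_k$ and perturbation $p_k$, where $\mu_k,\varepsilon_k,\|p_k\|\le\bar\mu$. Let $\mu_k\to0$, $\varepsilon_k\to0$ and $p_k\to p$.*

*(i) The outputs are bounded, and every accumulation point $\bar z$ is C-stationary for (1.1) with objective $f(z)-p^Tz$.*

*(ii) If $f,F\in C^3$, Step 3 is used, and MPEC-LICQ holds at $\bar z$, then $\bar z$ is M-stationary. It is then strongly stationary unless $p$ lies in a null set that depends only on $f$ and $F$.*

**Proof.** By Lemma 3.1 and Proposition 2.1, the outputs lie in $R\mathbb B$ and satisfy

$$\|\nabla f-p_k+\nabla\Psi\,u\|\le\varepsilon_k,\qquad\|\Psi\|\le\mu_k,\qquad\|u\|\le c.$$

So $\bar z$ is feasible. Pass to a subsequence along which $u$, $a$ and $b$ converge. The multipliers (2.3) then prove (i).

For (ii), fix an index $i$ that is degenerate at $\bar z$. By MPEC-LICQ, for large $k$ there are bounded vectors $v=v_k$ such that, at the $k$-th output:

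- $(\nabla y_i^Tv,\nabla F_i^Tv)=(b_i,-a_i)$;
- $\nabla y_j^Tv=\nabla F_j^Tv=0$ for the other degenerate indices $j$;
- $\nabla\Psi_j^Tv=0$ for the nondegenerate indices $j$.

Then $\nabla\Psi^Tv=0$. Since $(y_i,F_i)/s_i=(1-a_i,1-b_i)$, Lemma 3.1 gives

$$-\varepsilon_k\|v\|^2\le v^T\nabla^2G_{\mu_k}v=O(1)-\frac{u_i}{s_i}\big(a_i^2+b_i^2-(b_i-a_i)^2\big)=O(1)-\frac{2u_ia_ib_i}{s_i}.$$

As $s_i\to0$, we get $\bar u_i\bar a_i\bar b_i\le0$. Thus $\nu_i$ and $\tau_i$ are not both negative, and $\bar z$ is M-stationary.

If $\bar z$ is not strongly stationary, one of its active constraint functions has a zero multiplier. Suppose $l$ functions are active. The points where they vanish and have independent gradients form a manifold of dimension $N-l$. The stationarity equation expresses $p$ as a $C^1$ function of such a point and of $l-1$ multipliers. Hence $p$ lies in one of finitely many $C^1$ images of $(N-1)$-dimensional manifolds, and these are null sets. ∎

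## 4. Polylogarithmic Complexity

Throughout this section H 2.4 is in force, together with the following assumption.

**H 4.1.** The function $\theta$ belongs to a definable family $\mathcal F$ of $C^1$ functions on $\mathcal O$ whose gradients have norm at most one.

For example, $\mathcal F$ may consist of all such functions whose graphs are described by a given number of polynomial equations and inequalities of given degree, with arbitrary coefficients.

The letter $C$ denotes constants that depend only on $N$ and $\mathcal F$. In particular, they do not depend on $L$, $\varepsilon$, $\sigma$ or $z^0$. Put $\chi=1$ if the structure is polynomially bounded, and $\chi=\ell$ otherwise.

For $z\in\mathbb B$ and $0<\rho\le1$, let

$$\operatorname{osc}(z,\rho,v)=\max_{\|z'-z\|\le\rho}\big|(\nabla\theta(z')-\nabla\theta(z))^Tv\big|.$$

We call $z\in\mathbb B$ *$\delta$-stalled* for $\theta_p$ if

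$$|\nabla\theta_p(z)^Tv|\le10\operatorname{osc}(z,\rho,v)+\frac{40\delta}{\rho}\quad\text{for all }\rho\in[\delta,1]\text{ and }\|v\|=1.\tag{4.1}$$

Let $V_\delta(p)$ be the set of values of $\theta_p$ at its $\delta$-stalled points. These sets form a definable family.

**Lemma 4.1.** *If $2^{-\ell}\le\delta\le1$ and $\delta_k\le\delta$, then $z^k$ is $\delta$-stalled.*

**Proof.** Suppose that (4.1) fails at $z=z^k$ for some $\rho$ and $v$. Put $\kappa=\delta/\rho$ and $\pi=|\nabla\theta_p(z)^Tv|$, so that

$$40\cdot2^{-\ell}\le40\kappa<\pi\le2.$$

Since $\ell\ge5$, Step 2 uses a weight with $2\delta/\rho^2\le r<8\delta/\rho^2$. We examine that run of Procedure V.

Every iterate satisfies $h(\zeta_j)\le\theta_p(z)$ and $\theta_p(\zeta_j)\ge\theta_p(z)-\delta$. Therefore $h$ decreases by at most $\delta$ in total, and

$$\|\zeta_j-z\|\le\sqrt{2\delta/r}\le\rho,\qquad r\|\zeta_j-z\|\le4\kappa.$$

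It follows that $|(g_j-g_0)^Tv|\le\operatorname{osc}(z,\rho,v)+4\kappa<\pi/10$. Hence

$$|g_j^Tv|\ge0.9\pi,\qquad|\eta_j^Tv|\le0.2\pi,\qquad\|g_j\|\le2.2,\qquad\|\eta_j\|\le4.4.\tag{4.2}$$

We prove by induction that each iteration $j<T$ is completed with the update (2.6), and that

$$v^TB_{j+1}v\le v^TB_jv-\frac{0.49\pi^2}{\gamma_j},\qquad\det B_{j+1}\ge2\det B_j.\tag{4.3}$$

Assume this for all indices below $j$. Summing the first inequality gives $\sum_{i<j}\gamma_i^{-1}\le r/(0.49\pi^2)$. So

$$\|B_j\|\le r+8\sum_{i<j}\frac{\|\eta_i\|^2}{\gamma_i}\le\frac{321r}{\pi^2}\le4^\ell r,\qquad\det B_j\ge2^jr^N.\tag{4.4}$$

In particular, $\|B_j^{-1}\|\le4^{(N-1)\ell}/r$. Also $g_j\ne0$, by (4.2).

Next we show that the line search succeeds. Let $[\alpha',\alpha'']$ be any interval that occurs in the bisection. Its left endpoint satisfies (2.4) and violates (2.5), so $\zeta_j+\alpha'd_j\in\mathbb B$. Its right endpoint violates (2.4). If $(\alpha''-\alpha')\|d_j\|\le1$, the corresponding segment lies in $\mathcal O$, and the mean value theorem gives

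$$(L+r)(\alpha''-\alpha')\|d_j\|^2\ge\gamma_j/4 .$$

We have $\|d_j\|^2\le\|B_j^{-1}\|\gamma_j$ and $\|d_j\|\le2.2\|B_j^{-1}\|$. So, whether or not $(\alpha''-\alpha')\|d_j\|\le1$,

$$\frac1{\alpha''-\alpha'}\le4(L+r)\|B_j^{-1}\|\le4(1+L/r)\,4^{(N-1)\ell}\le4^{N\ell}.$$

The last step uses $L\le2^{\ell-5}$ and $r\ge2^{1-\ell}$. Thus at most $2N\ell<T$ midpoints are rejected, and a step $\alpha_j$ is accepted.

By the Cauchy–Schwarz inequality, $\gamma_j\ge(g_j^Tv)^2/(v^TB_jv)\ge0.81\pi^2/r$. Condition (2.4) then gives

$$\alpha_j\le\frac{4\delta}{\gamma_j}\le\frac{32\kappa^2}{0.81\pi^2}<\frac14.$$

So the step came from the bisection and satisfies (2.5), which means $\eta_j^Td_j\ge\gamma_j/2$. The update (2.6) is therefore made, and the ratio (2.7) is at least $\min\{1/(2\alpha_j),2\}=2$. The first inequality in (4.3) follows from (4.2), because $0.81-8\cdot0.04=0.49$. This completes the induction.

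Now (4.4) with $j=T$ gives $2^T\le4^{N\ell}$, contrary to $T=2N\ell+1$. ∎

A stalled point may be far from stationary. We shall bound the set of values that such points can take, using the fact that a small definable function has small derivatives at most points.

**Lemma 4.2.** *Let $\phi$ range over a definable family of real functions on subsets of $[-1,1]^d$, with $|\phi|\le40$. For every $K>0$, the set where some partial derivative exists and satisfies*

$$|\partial_i\phi|>K(|\phi|+2^{-\ell})$$

*has measure at most $C'\chi/K$, where $C'$ depends only on that family.*

**Proof.** The restrictions to lines parallel to an axis form a definable family. By Fubini's theorem we may therefore assume $d=1$.

**Case 1: the structure is not polynomially bounded.** On each of the boundedly many intervals given by (D1),

$$\int\frac{|\phi'|}{|\phi|+2^{-\ell}}\le2\log(1+40\cdot2^\ell).$$

Markov's inequality gives the result.

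**Case 2: the structure is polynomially bounded.** Up to finitely many points, the set in question lies in the set $S$ of points near which $\phi$ is $C^1$ and at which $|\phi'|>K|\phi|>0$. By (D1), $S$ has boundedly many components.

If $[t_1,t_2]\subset S$, the larger of $|\phi(t_1)|$ and $|\phi(t_2)|$ is at least $e^{K(t_2-t_1)}$ times the smaller. Suppose $K(t_2-t_1)$ were unbounded over all choices of $\phi,K,t_1,t_2$. Let $\psi(s)$ be the infimum of this ratio over the choices with $K(t_2-t_1)\ge s$. Then $\psi$ would be a finite definable function with $\psi(s)\ge e^s$, which is impossible. Hence every component of $S$ has length $O(1/K)$. ∎

**Lemma 4.3.** *Let $K\ge1$ and $M=600(N+1)K^2/\sigma$. Let $E$ be the set of $\hat p\in[-1,1]^N$ such that, for some $\delta\in[2^{-\ell},1]$, the set $V_\delta(\sigma\hat p)$ contains a closed interval of length $M\delta$. Then $E$ has measure at most $C\chi/K$. All these sets $E$ belong to one definable family.*

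**Proof.** Treat $\sigma$, $K$, the number $2^{-\ell}$ and the parameters of $\theta$ as real parameters. The last assertion then follows from (D1). By (D2), all choices below can be made definably in these parameters as well. So the constants obtained from Lemma 4.2 depend only on $N$ and $\mathcal F$.

*A family of stalled points.* For $\hat p\in E$, put $p=\sigma\hat p$. Choose $\delta=\delta(\hat p)$ and an interval $[\vartheta,\vartheta+M\delta]\subset V_\delta(p)$, where $\vartheta=\vartheta(\hat p)$. On $\Omega=E\times[0,1]$, choose a $\delta$-stalled point $z=z(\hat p,t)$ with

$$\theta_p(z)=\vartheta+tM\delta.\tag{4.5}$$

The function $\theta_p$ varies by at most $4$ on $\mathbb B$. Hence $M\delta\le4$, and so $\delta\le\sigma/(2K)$.

Let $\Omega'$ be the set of interior points of $\Omega$ near which $z$ is $C^1$ and at which the $N\times(N+1)$ Jacobian $X=Dz$ has norm at most $K$. By (D3) and Lemma 4.2, $\Omega\setminus\Omega'$ has measure at most $C\chi/K$. It remains to prove the same bound for $\Omega'$.

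*Choice of a radius.* On $\Omega'$ put $g=\nabla\theta(z)$ and $w=X^T(g-p)$. Let $e\in R^{N+1}$ be the unit vector in the $t$ direction. Differentiating (4.5) gives $w^Te=M\delta$. By expanding in an orthonormal eigenbasis of $X^TX$, we can choose a unit eigenvector $v$ with

$$|w^Tv|\,|v^Te|\ge\frac{M\delta}{N+1}=\frac{600K^2\delta}{\sigma}.\tag{4.6}$$

Put $s=\|Xv\|\le K$, and define

$$\kappa=\min\Big\{\frac\sigma{2K},\sqrt{\frac{K\delta}s}\Big\},\qquad\rho=\frac\delta\kappa,$$

where the root is $+\infty$ if $s=0$. Then $\kappa$ and $\rho$ both lie in $[\delta,1]$, and $\kappa s\le K\rho$.

*Two identities.* At this radius, the right side of (4.1) is the support function of the compact convex set

$$10\operatorname{conv}\{\pm(\nabla\theta(z')-g):\|z'-z\|\le\rho\}+40\kappa\mathbb B.$$

So this set contains $p-g$. By Carathéodory's theorem, we can choose points $z_0,\dots,z_N$ within distance $\rho$ of $z$, and numbers $\lambda_i$ with $\sum|\lambda_i|\le10$, such that

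$$q=g+\sum_i\lambda_i(\nabla\theta(z_i)-g)\quad\text{satisfies}\quad\|q-p\|\le40\kappa.$$

Collect these data in two vectors of length $(N+1)^2$:

$$U=\big(\lambda_i,\ -\lambda_i\nabla\theta(z_i)\big)_{i=0}^N,\qquad W=\big(\theta(z_i)-\theta(z),\ z_i-z\big)_{i=0}^N .$$

Then $\|U\|\le15$, and every entry of $W$ has absolute value at most $\rho$.

Apply Lemma 4.2 to the entries of $U$, $W$ and $q-p$, with $K/(41(N+1)^2)$ in place of $K$. Recall that $\kappa,\rho\ge2^{-\ell}$. Outside a subset of $\Omega'$ of measure at most $C\chi/K$, all the chosen maps and $\theta\circ z$ are locally $C^2$, and

$$\|DU\|\le K,\qquad\|DW\|\le K\rho,\qquad\|D(q-p)\|\le K\kappa.\tag{4.7}$$

We finish the proof by showing that no point of $\Omega'$ has these properties.

Near such a point, the chain rule gives

$$D\big(\theta(z_i)-\theta(z)\big)-\nabla\theta(z_i)^TD(z_i-z)=(\nabla\theta(z_i)-g)^TX.$$

Multiply by $\lambda_i$ and sum over $i$. Since $g^TX=D(\theta\circ z)$, we obtain

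$$q^TX=D(\theta\circ z)+U^TDW.\tag{4.8}$$

Differentiate (4.8) and take the antisymmetric part. The second derivatives cancel, leaving

$$(Dq)^TX-X^TDq=(DU)^TDW-(DW)^TDU.\tag{4.9}$$

*The contradiction.* From (4.8) and (4.7),

$$|w^Tv|=\big|(q-p)^TXv-U^TDW\,v\big|\le40\kappa s+15K\rho\le55K\rho.\tag{4.10}$$

We claim that

$$|v^Te|\le10K\kappa/\sigma.\tag{4.11}$$

**Case 1: $\kappa=\sigma/(2K)$.** The right side of (4.11) equals $5$, so the claim holds.

**Case 2: $\kappa<\sigma/(2K)$.** Then $s=K\rho/\kappa>0$. Let $Q$ consist of the first $N$ columns of $Dq$. By (4.7), $\|Q-\sigma I\|\le\sigma/2$, so $\|Q^{-1}\|\le2/\sigma$. The last column of $Dq$ has norm at most $K\kappa$. Hence $\xi=(-Q^{-1}Dq\,e,\,1)$ satisfies

$$Dq\,\xi=0,\qquad\|\xi-e\|\le2K\kappa/\sigma\le1.$$

Apply (4.9) to $\xi$ and keep the first $N$ components. This gives $\|Q^TX\xi\|\le4K^2\rho$, and therefore $\|X\xi\|\le8K^2\rho/\sigma$. Because $v$ is a unit eigenvector of $X^TX$ with eigenvalue $s^2$, we have $s|v^T\xi|\le\|X\xi\|$. Consequently

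$$|v^Te|\le\|\xi-e\|+\frac{\|X\xi\|}s\le\frac{2K\kappa}\sigma+\frac{8K\kappa}\sigma,$$

which is (4.11).

Multiplying (4.10) and (4.11) gives $|w^Tv|\,|v^Te|\le550K^2\delta/\sigma$. This contradicts (4.6). Thus $\Omega'$, and with it $E$, has measure at most $C\chi/K$. ∎

The perturbation can also be chosen without randomness. Fix once and for all an enumeration $\hat p^1,\hat p^2,\dots$ of the rational points of $[-1,1]^N$. The *deterministic version* of Algorithm A interleaves the runs with $p=\sigma\hat p^i$. Run $i$ performs its $j$-th cycle at turn $2^{i-1}(2j-1)$, and the first run to stop supplies the output.

**Theorem 4.1.** *Suppose H 2.4 and H 4.1 hold, and recall that $\ell=\lceil\log_2(32L^2/\varepsilon^3)\rceil$.*

*(i) Let $0<\beta<1$, and let $p$ be uniformly distributed in $[-\sigma,\sigma]^N$. With probability at least $1-\beta$, Algorithm A outputs a point with $\|\nabla\theta(z)-p\|\le\varepsilon$ within*

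$$\frac{C\chi^2\ell}{\sigma\beta^2}\ \text{cycles},\qquad\frac{C\chi^2\ell^3}{\sigma\beta^2}\ \text{iterations},\qquad\frac{C\chi^2\ell^4}{\sigma\beta^2}\ \text{evaluations}.$$

*(ii) The deterministic version satisfies the same bounds without the factor $\beta^{-2}$. In particular, if H 2.4 holds with $\sigma=\varepsilon/\sqrt N$, it finds a point with $\|\nabla\theta(z)\|\le2\varepsilon$ within $C\chi^2\ell^3/\varepsilon$ iterations.*

**Proof.** Choose $K=C\chi/\beta\ge1$ so that the set $E$ of Lemma 4.3 occupies at most a fraction $\beta$ of the cube. Let $p=\sigma\hat p$ with $\hat p\notin E$.

Fix $\delta\in\{1,\frac12,\dots,2^{1-\ell}\}$, and consider the cycles with $\delta/2<\delta_k\le\delta$. By Lemma 4.1, their values $\theta_p(z^k)$ lie in $V_\delta(p)$. These values are more than $\delta/2$ apart. By (D1), $V_\delta(p)$ has at most $C$ components, and each has length at most $M\delta$. So there are at most $C(1+2M)$ such cycles.

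At most four cycles have $\delta_k>1$, and only the last has $\delta_k\le2^{-\ell}$. The total number of cycles is therefore at most

$$5+C\ell(1+2M).$$

Since $M=600(N+1)K^2/\sigma$, this gives the first bound in (i). The other two follow from the cost of a cycle, and Lemma 3.1 gives the accuracy.

For (ii), take $\beta=\frac12$. Divide $[-1,1]$ into $J$ equal parts. On any interval, the uniform distribution on their midpoints differs by at most $1/J$ from the uniform distribution on $[-1,1]$. Every line parallel to an axis meets $E$ in at most $C$ points and intervals. Replace one distribution by the other, one coordinate at a time. This shows that the fraction of the $J^N$ grid points lying in $E$ is at most $\frac12+NC/J$.

This fraction is less than one for some $J$ that depends only on $N$ and $\mathcal F$. The grid points occur among $\hat p^1,\dots,\hat p^{i_0}$ for a constant $i_0$. Hence one of the first $i_0$ runs obeys the bound in (i), and interleaving multiplies the number of cycles by at most $2^{i_0}$. Finally, $\|p\|\le\varepsilon$ when $\sigma=\varepsilon/\sqrt N$. ∎

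We now return to (1.1).

**Theorem 4.2.** *Suppose H 2.1–H 2.3 hold and $c\ge c_0$. There is a constant $C_*$, depending only on $f$, $F$, $z^0$ and $c$, such that the following hold for all $\mu,\varepsilon\in(0,\bar\mu]$. Put $\Lambda=\log\frac1{\mu\varepsilon}$.*

*(i) Apply the deterministic version of Algorithm A to $G_\mu$, with tolerance $\varepsilon/2$ and perturbations of size $\sigma=\varepsilon/(2\sqrt N)$. It finds $z$ and $u$ with*

$$\|\nabla f(z)+\nabla\Psi(z,\mu)u\|\le\varepsilon,\qquad\|\Psi(z,\mu)\|\le\mu,\qquad\|u\|\le c,\tag{4.12}$$

*within $C_*\Lambda^3/\varepsilon$ iterations and $C_*\Lambda^4/\varepsilon$ evaluations of $f$, $F$ and their first derivatives.*

*(ii) Let $0<\beta<1$ and $0<\sigma\le\bar\mu/\sqrt N$, and let $p$ be uniformly distributed in $[-\sigma,\sigma]^N$. Apply Algorithm A to $G_\mu$ with tolerance $\varepsilon$. With probability at least $1-\beta$, it attains (4.12) for the objective $f(z)-p^Tz$ within $C_*\Lambda^3/(\sigma\beta^2)$ iterations and $C_*\Lambda^4/(\sigma\beta^2)$ evaluations.*

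**Proof.** By H 2.1, the functions $G_\mu(Rz)/(R\Gamma)$ with $0<\mu\le\bar\mu$ form one definable family in a polynomially bounded structure. So $\chi=1$. By Proposition 2.1 they satisfy H 2.4 with $L=R^2/\mu^2$, and hence $\ell=O(\Lambda)$.

Theorem 4.1 gives the stated costs. It also gives the first inequality in (4.12), since $\nabla G_\mu=\nabla f+\nabla\Psi\,u$. In both cases $\|\nabla G_\mu(z)\|\le2\bar\mu\le1$, so Proposition 2.1(ii) gives the second inequality. The third holds by the definition of $u$. ∎

A point satisfying (4.12) has complementarity residual $\|\Psi(z,0)\|\le\mu+\sqrt{2m\mu}$. Thus, under H 2.1–H 2.3 and at any fixed stationarity tolerance, the level $\mu=2^{-k}$ is reached in $O(k^3)$ iterations, whether or not the solution is degenerate.

## References

[1] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, Mathematical Programming 184 (2020), 71-120.

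[2] D. Davis and L. Jiang, A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth, Foundations of Computational Mathematics 25 (2025).

[3] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[4] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, Duke Mathematical Journal 84 (1996), 497-540.

[5] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, SIAM Journal on Optimization 26 (2016), 513-534.

[6] F. Facchinei, H. Jiang and L. Qi, A smoothing method for mathematical programs with equilibrium constraints, Mathematical Programming 85 (1999), 107-134.

[7] M. Fukushima, Z. Q. Luo and J. S. Pang, A globally convergent sequential quadratic programming algorithm for mathematical programs with linear complementarity constraints, Computational Optimization and Applications 10 (1998), 5-34.

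[8] M. Fukushima and J. S. Pang, Convergence of a smoothing continuation method for mathematical programs with complementarity constraints, in Ill-posed Variational Problems and Regularization Techniques, Springer, 1999, 99-110.

[9] B. Gebken, Technical results on the convergence of quasi-Newton methods for nonsmooth optimization, arXiv:2511.03296 (2025).

[10] J. Guo and A. S. Lewis, BFGS convergence to nonsmooth minimizers of convex functions, arXiv:1703.06690 (2017).

[11] A. Hollender and M. Zampetakis, The computational complexity of finding stationary points in non-convex optimization, arXiv:2310.09157 (2023).

[12] C. Josz, Global convergence of the gradient method for functions definable in o-minimal structures, Mathematical Programming 202 (2023), 355-383.

[13] A. S. Lewis and M. L. Overton, Nonsmooth optimization via quasi-Newton methods, Mathematical Programming 141 (2013), 135-163.

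[14] Z. Q. Luo, J. S. Pang and D. Ralph, Mathematical Programs with Equilibrium Constraints, Cambridge University Press, 1996.

[15] M. J. D. Powell, Some global convergence properties of a variable metric algorithm for minimization without exact line searches, in Nonlinear Programming, SIAM-AMS Proceedings 9 (1976), 53-72.

[16] H. Scheel and S. Scholtes, Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity, Mathematics of Operations Research 25 (2000), 1-22.

[17] S. Scholtes, Convergence properties of a regularization scheme for mathematical programs with complementarity constraints, SIAM Journal on Optimization 11 (2001), 918-936.

[18] N. Z. Shor, Minimization Methods for Non-Differentiable Functions, Springer, 1985.

[19] A. Vladu, Interior point methods with a gradient oracle, arXiv:2304.04550 (2023).

[20] Y. Xie, BFGS on convex nonsmooth functions: convergence and failure, arXiv:2611.39599 (2026).

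[21] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, Mathematische Annalen 264 (1983), 495-515.

[22] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie, Complexity of finding stationary points of nonconvex nonsmooth functions, International Conference on Machine Learning (2020), 11173-11182.

[23] Z. Zhu, M. Fang and C. Zhang, A project variable metric algorithm for mathematical programs with equilibrium constraints, Journal of Mathematical Sciences: Advances and Applications 1(3) (2008), 521-532.
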